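# From a Distant Start, Example Selection Alone Removes the Condition Number from the Teaching Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric teaching chooses the examples shown to a kernel learner. Guarantees for first-order learners deteriorate with the kernel condition number $\kappa$, which has motivated second-order learners. We show that a first-order learner can escape this dependence if it starts far from the target. We consider realizable squared loss on a finite pool, true labels, one example per round, and a teacher who knows the kernel, the target and the learner. For every kernel and every constant step below the reciprocal of the largest Gram eigenvalue, we construct one large, target-independent initialization. From it, every target of pool norm at most one can be taught to accuracy $\varepsilon$ in a number of rounds logarithmic in $\kappa/\varepsilon$. The prefactor depends on the rank, the step and the kernel diagonal. A large initialization is necessary, and the step threshold is sharp. We then determine the best asymptotic rate over all teachers and initializations: to leading order for every kernel as the step tends to zero, and within a logarithmic factor for nonnegative kernels at any fixed fraction of the threshold. It is governed by the connected components of the kernel graph. In particular, on a connected full-rank pool and at a sufficiently small common step multiplier, a suitably initialized first-order learner has a strictly better asymptotic rate than the Hessian-preconditioned learner under any teacher.

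## 1 Introduction

In nonparametric teaching (Zhang et al., 2023), a learner runs functional gradient descent in a reproducing kernel Hilbert space (RKHS), and a teacher decides which labeled example it sees next. The learner's update rule is given, so the basic question is how much the choice of examples can accomplish.

*Rethinking Nonparametric Teaching via Geometry* (Anonymous, 2027) identifies spectral bias as the main obstacle. Every first-order update is weak along small-eigenvalue directions, whichever example is selected. That paper's guarantees for greedy and random teaching accordingly require a number of rounds proportional to $\kappa$. Its remedy, Geometry-Aware Teaching (GAT), gives the learner the inverse Hessian. GAT is invariant to the kernel spectrum, and on full-rank pools it is an optimal teacher for this new learner.

The independence from $\kappa$ is thus obtained by replacing the learner. This leaves a question: *can a teacher obtain it for the original update rule, using only true labels?*

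We show that the answer depends on where the learner starts. Moving along a weak direction requires large residuals, and a nearby learner soon has none. A distant learner supplies them. While its large error decays, the order of the examples determines what remains in the weak directions, and a suitable order leaves nothing. The additional distance costs only logarithmically many rounds. The difficulty is to do this with fixed discrete steps, for arbitrary kernels, from one initialization that serves all targets.

Our contributions concern realizable squared loss on a pool of size $n$ and rank $d$. The step is $\nu$ divided by the largest Gram eigenvalue, and one example is shown per round unless stated otherwise.

- For every kernel and every $\nu<1$, a distant initialization reduces the dependence on $\kappa$ to a logarithm (Theorem 6). For kernels with constant diagonal, the prefactor is worst-case optimal up to a function of $\nu$.
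- Initializations of moderate size require $\Omega(\kappa)$ rounds on every pool (Proposition 3). For each $\nu\in(1,2)$, there are pools on which no initialization removes $\kappa$ from the rate (Proposition 7).
- For $\nu<1$, we bound the optimal asymptotic rate above and below through the components of the kernel graph. The bounds agree to leading order as $\nu\to0$. For nonnegative kernels and fixed $\nu$, they agree within $O(\log n)$ (Theorem 8).
- On connected full-rank pools and for small $\nu$, this rate is strictly better than that of GAT (Corollary 9). For connected nonnegative kernels and $\nu\le1/24$, we also treat batches of size up to $n/3$ (Proposition 10).

## 2 Related Works

**Iterative and Nonparametric Teaching.** Liu et al. (2017) introduced the teaching of gradient learners, and Zhang et al. (2023) extended it to function spaces. Lessard et al. (2019) formulated teaching as optimal control and showed that planning can outperform greedy selection. Their teacher synthesizes inputs and labels, while ours is confined to a labeled pool. The closest work is Anonymous (2027), whose model and step normalization we adopt.

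**Example Order in Linear Solvers.** Our learner is a relaxed Kaczmarz method. General guarantees for random and greedy orders depend on the smallest singular value or a related quantity (Strohmer & Vershynin, 2009; Nutini et al., 2016). Nutini et al. also use the graph of nonorthogonal rows to design selection rules. Rajput et al. (2022) show that well-chosen permutations can greatly accelerate SGD in special cases. These works seek guarantees from arbitrary initial points, for which Proposition 3 rules out a bound like ours.

**Switched Systems and Expansions.** Teaching selects a product of matrices. Our two lower bounds in Theorem 8 adapt the singular-value and determinant bounds for such products due to Jungers & Mason (2017) and Dettmann et al. (2020). Individual initial errors that decay quickly are easy to find. A target-independent initialization requires an open set of them. Our mechanism is related to expansions in noninteger bases (Rényi, 1957) and their use in quantization (Daubechies et al., 2006). Lemma 4 adapts the sign-flipping argument of Bang (1951). The fractional moments in Lemma 13 are in the spirit of Aizenman & Molchanov (1993).

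## 3 Background

**Notation.** Inequalities between vectors are entrywise, $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm.

**Assumption 1 (Realizable finite pool).** *The pool points $x_1,\dots,x_n$ have nonzero feature vectors $\psi_i$ that span $\mathbb R^d$, with $K_{ij}=\psi_i^\top\psi_j$. A function with coefficients $c\in\mathbb R^d$ has values $f(x_i)=\psi_i^\top c$ and RKHS norm $\|c\|$. The labels are the values of a target $f^*$ with coefficients $c_*$, and the loss is squared loss.*

This assumption holds throughout. Put $H=n^{-1}\sum_i\psi_i\psi_i^\top$, with extreme eigenvalues $\alpha\le\beta$ and condition number $\kappa=\beta/\alpha$. The pool norm is given by $\|f\|_n^2=c^\top Hc$, and we use the same symbol for coefficient vectors. A pool is *complete* if $d=n$.

**Learners.** The first-order learner uses the step $\eta=\nu/(n\beta)$. This is the step of Anonymous (2027) for single examples, with that paper's universal covariance bound $R=n$. Write $e_t=c_t-c_*$ and $v_i=\sqrt\eta\,\psi_i$. Showing example $i$ gives

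$$e_{t+1}=(I-v_iv_i^\top)e_t. \tag{1}$$

The matrix $G=(v_i^\top v_j)=\eta K$ has norm $\nu$. We call $g_i=G_{ii}$ the *gain* of example $i$, and put $\chi=g_{\max}/g_{\min}$. Since $\beta\le\max_iK_{ii}$, we have $\nu/n\le g_{\max}\le\nu$.

The preconditioned learner of GAT is the same learner on the whitened features $H^{-1/2}\psi_i$. On a complete pool it has $G=\nu I$.

**Definition 2 (Teaching complexity).** *A target is admissible if $\|f^*\|_n\le1$. Let $T(\varepsilon;f^0)$ be the least $T$ such that, for every admissible target, some sequence of $t\le T$ examples takes the learner from $f^0$ to $\|f^t-f^*\|_n\le\varepsilon$. The optimal asymptotic teaching cost is*

$$\Gamma^*=\inf_{f^0}\ \limsup_{\varepsilon\to0}\frac{T(\varepsilon;f^0)}{\log(1/\varepsilon)}.$$

The initialization may depend on the pool inputs and the step. It is fixed before the target and the accuracy are chosen.

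## 4 OAT: Overshoot-Aware Teaching

We first show why the size of the initialization matters. We then construct the teacher, and finally compare its guarantees with lower bounds and with preconditioning. All proofs are in Appendix A.

### 4.1 Spectral Bias and the Size of the Initialization

The largest RKHS norm of an admissible target is $\alpha^{-1/2}$. We measure the initialization in this unit, setting $A(f^0)=\sqrt\alpha\,\|c_0\|$.

**Proposition 3 (Nearby Starts Are Slow).** *For every pool, every $0<\nu\le1$ and every $f^0$,*

$$T(1/2;f^0)\ge\frac{\kappa}{4\nu\,(1+A(f^0))^2}.$$

From a nearby start, spectral bias therefore limits every teacher. The obstruction disappears when $A(f^0)$ reaches order $\sqrt\kappa$.

Two points show what becomes possible there. Let $\psi_\pm=(1,\pm\kappa^{-1/2})$, so that $\eta=\nu/2$. Write the error as $(x,\kappa^{-1/2}b)$ and put $\mu=1/\kappa$. The two updates are

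$$x'=(1-\eta)x\mp\eta\mu b,\qquad b'=(1-\eta\mu)b\mp\eta x. \tag{2}$$

In the limit $\mu=0$, the teacher subtracts $\eta x_0\sum_t\pm(1-\eta)^t$ from $b$. For $\eta\le1/2$, these sums fill the interval $[-|x_0|,|x_0|]$. A large error in the strong direction thus lets the teacher remove the weak component one digit at a time.

### 4.2 Keeping the Error in a Fast Cone

Fix a set $S$ of $m$ examples, and let $V$ have columns $v_i$, $i\in S$. In this subsection, $G$ denotes the submatrix $V^\top V$, which has norm at most $\nu<1$. If $e=Vw$, showing $i\in S$ changes one coefficient:

$$w_i\leftarrow w_i-(Gw)_i. \tag{3}$$

Replacing $v_i$ by $-v_i$ leaves (1) unchanged, so we may choose these signs freely. Put

$$\delta=\frac{1-\nu}{2},\qquad \lambda=1-\delta=\nu+\delta.$$

**Lemma 4 (Reference Profile).** *After a choice of signs, there is a vector $p\in\mathbb R^m$ such that, with $h=Gp$,*

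$$p_i\ge1,\qquad g_ip_i\le h_i\le\lambda p_i,\qquad \|p\|^2\le m/\delta.$$

At $w=p$, every example reduces its own coefficient by a definite amount, and none pushes it past zero. OAT returns the error to a bounded region around successively smaller multiples of $p$.

**One epoch of OAT.** Mark every index open and set $\zeta=0\in\mathbb R^m$. While some open index $i$ satisfies

$$h_i/2\le(Gw)_i\le\lambda w_i, \tag{4}$$

choose such an index, compute $w_i'=w_i-(Gw)_i$, and act as follows.

1. If $w_i'\ge p_i$, show example $i$.
2. Otherwise, either show $i$ and set $\zeta_i=w_i'-p_i$, or skip it and set $\zeta_i=w_i-p_i$. Take the option with the smaller value of $\zeta^\top G\zeta$, and close $i$.

The first inequality in (4) guarantees progress, and the second prevents overshoot. Step 2 keeps the rounding errors from reinforcing one another.

**Lemma 5 (Epoch Contraction).** *Let*

$$\mathcal W=\{w:\ w\ge p,\ \|w\|_1\le2\chi m/\delta^4\}.$$

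*An epoch started in $\mathcal W$ shows at most $4\chi m/(g_{\min}\delta^4)$ examples and ends in $\delta\mathcal W$.*

The dynamics are linear, so OAT can rescale $w$ by $1/\delta$ and repeat. The smallest eigenvalue of $G$ plays no role in either lemma.

### 4.3 Teaching Complexity and Comparison with Preconditioning

**Theorem 6 (Logarithmic Dependence on Conditioning).** *For every pool and every $0<\nu<1$, there is a target-independent initialization $f^0$ with $A(f^0)\le d\sqrt{8n\kappa/(1-\nu)}$ such that, for all $0<\varepsilon<1$,*

$$T(\varepsilon;f^0)\le\frac{64\,\chi}{(1-\nu)^4}\cdot\frac{d}{g_{\min}}\left\lceil\log_2\frac{32\chi\kappa n^2}{\varepsilon}\right\rceil. \tag{5}$$

Since $g_{\min}\ge\nu/(n\chi)$, the prefactor is bounded in terms of $n$, $\chi$ and $\nu$ alone. For a constant diagonal with gain $g$, it has order $d/g$, which is the cost of teaching $d$ orthogonal examples at that gain. By Proposition 3, the factor $\sqrt\kappa$ in the initialization is necessary up to a logarithm. The restriction on the step is also needed.

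**Proposition 7 (Sharp Step Threshold).** *Fix $1<\nu<2$. For all sufficiently large $\kappa$, the pool $\psi_\pm=(1,\pm\kappa^{-1/2})$ has $\Gamma^*\ge\kappa/10$.*

On this pool, lowering $\nu$ from any fixed value in $(1,2)$ to any fixed value in $(0,1)$ reduces the cost from $\Omega(\kappa)$ to $O(1)$.

We next identify what replaces the condition number. The *kernel graph* joins $i$ and $j$ when $K_{ij}\ne0$, and a pool is *connected* if this graph is. Summing over its connected components, define

$$\tau=\sum_{C}\frac1{\max_{i\in C}g_i}.$$

**Theorem 8 (Optimal Teaching Cost).** *Let $0<\nu<1$.*

*(i) Every pool satisfies*

$$\Gamma^*\ge\max\left\{\tau-d,\ \frac{d}{\log\bigl(2n/(1-\nu)\bigr)}\right\}.$$

*(ii) Every pool satisfies $\Gamma^*\le\tau+2^{28}\chi^2d^9/(1-\nu)^4$. If $g_{\max}\le2^{-21}d^{-8}$, then $\Gamma^*\le\tau+2^{19}d^8$.*

*(iii) If all $K_{ij}\ge0$, then $\Gamma^*\le2(\tau+2d)/(1-\nu)$. If moreover $G_{\min}:=\min_{i,j}G_{ij}>0$, then some $f^0$ satisfies, for all $0<\varepsilon<1$,*

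$$T(\varepsilon;f^0)\le d+1+\frac{2(\tau+2d)}{1-\nu}\log\frac{4n\kappa}{G_{\min}\,\varepsilon}. \tag{6}$$

Since $\tau\ge1/\nu$, parts (i) and (ii) give $\Gamma^*/\tau\to1$ as $\nu\to0$, uniformly over all pools of a given rank. On a connected pool, $\tau=1/g_{\max}$. To leading order, teaching the whole function then costs as much as correcting a single example.

The theorem also explains the separation in Appendix B.1 of Anonymous (2027). The kernel there is diagonal, so its weakest example forms a component by itself. Preconditioning a complete pool isolates every example in the same way, which has the following consequence.

**Corollary 9 (Comparison with the Preconditioned Learner).** *Consider a connected complete pool with $n\ge2$, and put $k_{\max}=\max_iK_{ii}$. Let $\Gamma_F^*$ and $\Gamma_A^*$ be the optimal costs of the first-order and preconditioned learners at the same $\nu$. Then*

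$$\lim_{\nu\to0}\frac{\Gamma_F^*}{\Gamma_A^*}=\frac{\beta}{k_{\max}}<1.$$

*If all $K_{ij}\ge0$ and $\nu\le1/2$, then $\Gamma_F^*/\Gamma_A^*\le8(\beta/k_{\max}+2\nu)\le16$.*

The limit approaches $1/n$ for nearly diagonal kernels. Because $\Gamma_A^*$ is optimized over teachers and initializations, the comparison covers GAT. It concerns a common damped step: at $\nu=1$, GAT finishes a complete pool in $n$ rounds.

Finally, consider batches of exactly $B$ distinct examples, with step $\nu B/(n\beta)$ applied to the mean gradient. Definition 2 now counts batches.

**Proposition 10 (Batch Teaching).** *Suppose the pool is connected, all $K_{ij}\ge0$, $0<\nu\le1/24$ and $B\le n/3$. Then the first-order learner has $\Gamma^*\le2n/(\nu B)$. If the pool is complete, the preconditioned learner has $\Gamma^*\ge(1-\nu)n/(\nu B)$.*

## 5 Examples and Results

We illustrate the bounds analytically and report no numerical experiments.

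**Gaussian Kernel Teaching.** Take $K(x,x')=e^{-(x-x')^2/2}$, $x_i=i/n$ and $\nu=1/2$. The entries of $K$ lie in $[e^{-1/2},1]$, so $\tau\le2n$ and $G_{\min}\ge e^{-1/2}/(2n)$. Expand

$$K_{ij}=e^{-x_i^2/2}e^{-x_j^2/2}\sum_{k\ge0}\frac{x_i^kx_j^k}{k!}.$$

The first $n-1$ terms have rank below $n$, so $\lambda_{\min}(K)\le2n/(n-1)!$. The first $n$ terms factor through a Vandermonde matrix. By the Lagrange formula, its inverse has entries at most $(2n)^n$ in absolute value. Hence $\log\kappa=\Theta(n\log n)$.

From $f^0=0$, Proposition 3 shows that some admissible target needs $e^{\Omega(n\log n)}$ examples to reach error $1/2$. From the initialization in (6), every admissible target reaches error $\varepsilon$ within $O(n^2\log n+n\log(1/\varepsilon))$ examples. The update rule, the step and the labels are the same in both cases.

## 6 Concluding Remarks and Future Work

For realizable squared loss on a finite pool, spectral bias constrains every teacher of a nearby first-order learner. From a suitable distant start and with $\nu<1$, it contributes only a logarithmic delay. For small steps, the optimal rate is set by the gains and the connectivity of the kernel.

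These results count examples. The teacher uses the target's kernel coefficients, so they do not give a faster linear solver. The asymptotic cost $\Gamma^*$ also omits an initial delay, which can be long when the graph is only weakly connected. The case $\nu=1$, the best power of $d$ in Theorem 8(ii), batches for kernels of mixed sign, and neural learners remain open.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3

Let $u$ be a unit eigenvector of $H$ with eigenvalue $\alpha$. Choose $c_*=\pm u/\sqrt\alpha$ so that $|u^\top e_0|\ge1/\sqrt\alpha$. Then $\|e_0\|\le(1+A(f^0))/\sqrt\alpha$.

Showing $i$ decreases $\|e\|^2$ by $(2-g_i)(v_i^\top e)^2\ge(v_i^\top e)^2$. Thus every sequence satisfies $\sum_t(v_{i_t}^\top e_t)^2\le\|e_0\|^2$. Also,

$$(u^\top v_i)^2\le\sum_j(u^\top v_j)^2=\nu/\kappa.$$

If $\|e_T\|_n\le1/2$, then $|u^\top e_T|\le1/(2\sqrt\alpha)$. By Cauchy–Schwarz,

$$\frac1{2\sqrt\alpha}\le\sum_{t<T}|u^\top v_{i_t}|\,|v_{i_t}^\top e_t|\le\sqrt{\frac{T\nu}{\kappa}}\cdot\frac{1+A(f^0)}{\sqrt\alpha}.$$

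Rearranging proves the claim. ∎

### A.2 Proof of Lemma 4

Define

$$J(p)=p^\top Gp-\lambda\sum_i(p_i^2-1)_+.$$

We have $J(p)\le\lambda m-\delta\|p\|^2$ and $J(0)=0$. Hence $J$ has a maximizer $p$, and $\|p\|^2\le m/\delta$.

On $(-1,1)$, the function $J$ is strictly convex in each coordinate, so $|p_i|\ge1$. Change signs to make every $p_i$ positive.

Replacing $p_i$ by $-p_i$ changes $J$ by $4g_ip_i^2-4p_ih_i$, which must be nonpositive. The right derivative of $J$ in $p_i$ is $2h_i-2\lambda p_i$, which must also be nonpositive. These are the two bounds on $h_i$. ∎

### A.3 Proof of Lemma 5

*Length.* Open indices always satisfy $w_i\ge p_i$. Condition (4) gives $w_i'\ge\delta w_i$, so $w\ge\delta p>0$ throughout. Each example shown decreases $\|w\|_1$ by at least $h_i/2\ge g_{\min}/2$. This proves the bound on the number of examples. Each skip closes an index, so the epoch terminates.

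*Rounding error.* In step 2 we have $\delta w_i\le w_i'<p_i\le w_i$. Therefore every closed coefficient is at most $p_i/\delta$, and the two candidates for $\zeta_i$ satisfy

$$-p_i<\zeta^-<0\le\zeta^+<p_i/\delta.$$

A mean-zero random choice between them has variance $\zeta^+|\zeta^-|\le p_i^2/\delta$. It would increase $\zeta^\top G\zeta$ by at most $g_ip_i^2/\delta$ in expectation, and the better option does no worse. At termination,

$$Z^2:=\zeta^\top G\zeta\le g_{\max}\|p\|^2/\delta\le g_{\max}m/\delta^2. \tag{7}$$

*Indices left open.* At termination, write $\xi=w-p=\zeta+z$, where $z\ge0$ is supported on the open indices. Each open index violates (4), so these indices split into two sets.

- On $L$, we have $(Gw)_i<h_i/2$, and hence $(G\xi)_i<-g_{\min}/2$.
- On $U$, we have $(Gw)_i>\lambda w_i$. Since $h_i\le\lambda p_i$, this gives $(G\xi)_i>\lambda z_i$.

Put $X^2=\xi^\top G\xi$, so that $\|G\xi\|^2\le\nu X^2$. Then

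$$X^2=\zeta^\top G\xi+z^\top G\xi\le ZX-\frac{g_{\min}}2\sum_{i\in L}z_i+\frac\nu\lambda X^2.$$

Since $1-\nu/\lambda\ge\delta$, it follows that

$$\delta X^2+\frac{g_{\min}}2\sum_{i\in L}z_i\le ZX.$$

In particular, $X\le Z/\delta$. Using $ZX-\delta X^2\le Z^2/(4\delta)$, $\sqrt\nu\le\lambda$, $g_{\max}\le1$ and (7), we obtain

$$\sum_{i\in L}z_i\le\frac{Z^2}{2\delta g_{\min}}\le\frac{\chi m}{2\delta^3},\qquad \sum_{i\in U}z_i\le\frac{\sqrt m\,\|G\xi\|}{\lambda}\le\sqrt m\,X\le\frac m{\delta^2}.$$

Finally, $\|p\|_1\le m/\sqrt\delta$ and $\delta\le1/2$, so

$$\|w\|_1\le\frac{\|p\|_1}\delta+\|z\|_1\le\frac m{\delta^{3/2}}+\frac{\chi m}{2\delta^3}+\frac m{\delta^2}\le\frac{2\chi m}{\delta^3}.$$

Together with $w\ge\delta p$, this gives $w\in\delta\mathcal W$. ∎

### A.4 Proof of Theorem 6

Choose $d$ examples maximizing $|\det V|$. By Cramer's rule, every $v_j$ equals $Vb_j$ for some $b_j$ with $\|b_j\|_\infty\le1$. Thus

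$$\frac\nu\kappa I\preceq\sum_jv_jv_j^\top\preceq nd\,VV^\top.$$

Every admissible target therefore has the form $c_*=Vw_*$ with

$$\|w_*\|_\infty\le M:=\sqrt{\frac{\kappa nd}{\nu\alpha}}. \tag{8}$$

Moreover, for any set of examples and any coefficient vector $w$,

$$\|Vw\|_n\le\sqrt{\beta\nu}\,\|w\|_1\le n\kappa\,\|w\|_1/M. \tag{9}$$

Take the signs and the profile $p$ from Lemma 4, and set $c_0=2MVp$. Then $\|c_0\|\le2M\sqrt{\nu d/\delta}$, which is the stated bound on $A(f^0)$.

The initial error has coefficients $w_0=2Mp-w_*$. Since $p_i\ge1$, we have $p\le w_0/M\le3p$, and therefore $w_0\in M\mathcal W$. After $k\ge4$ epochs, Lemma 5 gives $w\in M\delta^k\mathcal W$. By (9),

$$\|e\|_n\le2\chi\kappa nd\,\delta^{k-4}\le32\chi\kappa n^2\,2^{-k}.$$

Taking $k=\lceil\log_2(32\chi\kappa n^2/\varepsilon)\rceil$ and multiplying by the epoch length proves (5). ∎

### A.5 Proof of Proposition 7

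Here $1/2<\eta<1$. Take $\mu\le1/32$ small enough that both updates in (2) are invertible. They act on the slope $s=b/x$ by

$$F_\pm(s)=\frac{(1-\eta\mu)s\mp\eta}{1-\eta\mp\eta\mu s}.$$

As $\mu\to0$, the derivatives converge uniformly on $[-8,8]$ to $1/(1-\eta)>2$. For small $\mu$, they are therefore at least some $D>2$ on that interval.

Let $Z_k$ be the set of slopes that some sequence keeps in $[-8,8]$ at times $0,\dots,k$. By induction, $Z_k$ has measure at most $16(2/D)^k$.

Fix $f^0$. The admissible initial errors form a set with nonempty interior, so their slopes contain an interval. Some admissible target therefore has a nonzero error whose slope lies outside some $Z_k$. Under every sequence, this error reaches $u:=|x/b|\le1/8$ within $k$ rounds. There are finitely many prefixes of that length. Hence the errors up to that time, and $|b|$ at that time, are bounded below independently of the sequence.

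When $u\le1/8$, equation (2) gives

$$|b'|\ge(1-\mu-u)|b|,\qquad u'\le\frac{u/2+\mu}{1-\mu-u}\le\frac23u+\frac43\mu\le\frac18.$$

Counting time from entry, we get $u_t\le(2/3)^t/8+4\mu$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, it follows that $|b_t|\ge|b_0|e^{-1-10\mu t}$. As $\|e_t\|_n\ge\mu|b_t|$,

$$T(\varepsilon;f^0)\ge\frac\kappa{10}\log\frac1\varepsilon-O(1),$$

where the constant does not depend on $\varepsilon$. ∎

### A.6 Proof of Theorem 8

We first prove three lemmas. As in Section 4.2, $G$ in these lemmas is the Gram matrix of $m$ chosen examples.

**Lemma 11 (Invariant Boxes).** *Let $\mathcal Q=\{w:a\le w\le p\}$, where $0\le a_i<p_i$. Suppose there are $\theta_i>0$ such that*

$$\theta_ip_i\le(Gw)_i\le p_i-a_i\qquad\text{for all }w\in\mathcal Q\text{ and all }i. \tag{10}$$

*Start from $w\in s\mathcal Q$ with $s>0$, and always show an index maximizing $w_i/p_i$. For $0<\rho<1$, this reaches $0\le w\le\rho sp$ within $m+\log(1/\rho)\sum_i\theta_i^{-1}$ rounds.*

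*Proof.* Put $s(w)=\max_iw_i/p_i$. If $w\in s\mathcal Q$, then $s(w)\le s$, so $w\in s(w)\mathcal Q$. For a maximizing index, (10) gives

$$s(w)a_i\le w_i'\le(1-\theta_i)w_i.$$

The new vector thus remains in $s(w)\mathcal Q$. Before the goal is reached, $i$ is shown only when $w_i/p_i>\rho s$. This happens at most $1+\theta_i^{-1}\log(1/\rho)$ times. ∎

The box has nonempty interior. If the initial coefficients are $s$ times its center, with $s$ large, then the errors for any given bounded set of target coefficients all lie in $s\mathcal Q$. A box satisfying (10) therefore gives asymptotic cost at most $\sum_i\theta_i^{-1}$ on the span of the chosen examples.

For kernels of mixed sign, cancellation in $(Gw)_i$ obstructs (10). We control it with heavy-tailed weights.

**Lemma 12 (Negative Moments).** *Let $\mathbb P(Y>t)=t^{-1/4}$ for $t\ge1$. For all real $b$,*

$$\mathbb E|Y+b|^{-1/2}\le2,\qquad \mathbb E|1-bY|^{-1/2}\le1.$$

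*Proof.* The density of $Y$ is at most $1/4$, so the first expectation is at most $1+\frac14\int_{-1}^1|t|^{-1/2}dt=2$.

The second bound is immediate for $b\le0$. For $b>0$, the expectation equals $1+\frac14b^{1/4}I(b)$, where

$$I(b)=\int_b^\infty\bigl(|1-t|^{-1/2}-1\bigr)t^{-5/4}\,dt.$$

For $b<1$, substitute $t\mapsto1/t$ on $(1,\infty)$ and use

$$\frac{d}{dt}\bigl(-4t^{-1/4}\sqrt{1-t}\bigr)=\frac{t^{-5/4}+t^{-1/4}}{\sqrt{1-t}}.$$

This gives

$$I(b)=4b^{-1/4}\bigl(\sqrt{1-b}-1\bigr)+\int_0^b\frac{t^{-1/4}}{\sqrt{1-t}}\,dt,$$

so $I(0+)=0$. By the sign of its integrand, $I$ decreases on $(0,2)$ and increases to zero on $(2,\infty)$. Hence $I\le0$. ∎

**Lemma 13 (Boxes for Connected Kernels).** *Suppose $G$ has a connected graph, and its largest diagonal entry is $G_{oo}=g\le2^{-21}m^{-8}$. After a choice of signs, some box satisfies (10) with $\sum_i\theta_i^{-1}\le1/g+2^{19}m^8$.*

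*Proof.* Put $N=2^7m^4$ and $W=2^{15}m^8$. Then $|G_{ij}|\le g$ and $gW\le1/64$.

*Construction.* Let $Y_2,\dots,Y_m$ be independent copies of $Y$. Start with $\pi_1=o$, $p_o=1$ and $q_o=g$. After $k$ indices have been chosen, define

$$R_i^k=\sum_{l\le k}G_{i\pi_l}p_{\pi_l}.$$

Let $\pi_{k+1}$ be the unchosen index $i$ with the largest $|R_i^k|$, breaking ties by index. For this $i$, set

$$q_i=R_i^k,\qquad p_i=NY_{k+1}q_i.$$

Write $j\prec i$ if $j$ is chosen before $i$. Then $q_i=\sum_{j\prec i}G_{ij}p_j$ for $i\ne o$.

Put $b_{il}=NG_{i\pi_l}q_{\pi_l}$. For $l\ge2$, we have $R_i^l=R_i^{l-1}+b_{il}Y_l$, and $b_{il}$ is determined before $Y_l$ is drawn. Almost surely, therefore, $b_{il}\ne0$ implies $R_i^k\ne0$ for all $k\ge l$. The same holds for $l=1$, since $R_i^1=G_{io}$. At every stage, connectivity provides an unchosen index adjacent to a chosen one. By induction, all $q_i$ are nonzero almost surely.

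*Earlier indices.* Fix $i$ and $l$. Consider the event that $b_{il}\ne0$ and $\pi_l\prec i$, which is determined before stage $l$. On this event, the second bound of Lemma 12 makes

$$|b_{il}/R_i^k|^{1/2},\qquad k\ge l,$$

a nonnegative supermartingale. For $l\ge2$, its initial conditional mean is at most $2$ by the first bound. For $l=1$, its initial value is $(Ng)^{1/2}\le1$.

The time $k$ at which $\pi_{k+1}=i$ is a bounded stopping time. Stopping there and summing over $i$ and $l$ gives

$$\mathbb E\sum_i\sum_{j\prec i}|NG_{ij}q_j/q_i|^{1/2}\le2m^2.$$

With probability at least $1/2$, the double sum is at most $4m^2$. Squaring, we then have

$$\sum_{j\prec i}|G_{ij}q_j|\le\frac{16m^4}{N}|q_i|=\frac{|q_i|}8\qquad\text{for every }i. \tag{11}$$

For $L=2^8m^4$, we have $\mathbb E\min(Y,L)\le\frac43L^{3/4}$. Markov's inequality applied to $\sum_l\min(Y_l,L)$ gives $\mathbb P(\sum_lY_l\ge L)\le1/3$. We may therefore fix an outcome satisfying both (11) and

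$$\sum_{i\ne o}p_i/q_i\le NL=W. \tag{12}$$

Change signs so that all $p_i$ and $q_i$ are positive.

*Later indices.* Let $Q_i=\max_{j\succeq i}q_j$. When $i\ne o$ is chosen, every unchosen partial sum has magnitude at most $q_i$. By (12), the subsequent terms add at most $gWQ_i$. Hence $Q_i\le q_i+gWQ_i$, and so $Q_i\le2q_i$. This also holds for $i=o$, because $|R_j^1|\le g=q_o$ for every $j$. Consequently,

$$\sum_{j\succeq i,\ j\ne o}|G_{ij}|\,p_j\le2gWq_i\qquad\text{for every }i. \tag{13}$$

*The box.* Take $a=p-2q\ge0$, and let $a\le w\le p$. For $i\ne o$, equations (11) and (13) give

$$|(Gw)_i-q_i|\le2\sum_{j\prec i}|G_{ij}|q_j+\sum_{j\succeq i}|G_{ij}|p_j\le q_i/2.$$

For $i=o$, equation (13) gives

$$|(Gw)_o-q_o|\le2gq_o+2gWq_o\le4gWq_o.$$

Thus (10) holds with $\theta_i=q_i/(2p_i)$ for $i\ne o$ and $\theta_o=g(1-4gW)$. By (12),

$$\sum_i\theta_i^{-1}\le2W+\frac1g+8W\le\frac1g+2^{19}m^8.$$

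This proves the lemma. ∎

We now prove the theorem. The spans $U_C$ of the components are mutually orthogonal, and an example in $C$ changes only the $U_C$ part of the error. Write $g_C=\max_{i\in C}g_i$.

**Part (i).** Fix $f^0$, and choose an admissible target whose error has a nonzero projection on every $U_C$. An example in $C$ multiplies the norm of that projection by at least $1-g_C$. Reaching error $\varepsilon$ therefore requires at least

$$\frac{\log(1/\varepsilon)-O(1)}{-\log(1-g_C)}$$

examples from $C$. Now use $-1/\log(1-g)\ge1/g-1$ and sum over the at most $d$ components. This gives $\Gamma^*\ge\tau-d$.

For the second bound, a sequence of length $t$ acts by a matrix with determinant at least $(1-\nu)^t$. The targets it teaches to accuracy $\varepsilon$ occupy at most a fraction $\varepsilon^d(1-\nu)^{-t}$ of the admissible volume. If $T$ rounds suffice for all targets, then

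$$1\le\varepsilon^d\sum_{t=0}^T\Bigl(\frac n{1-\nu}\Bigr)^t\le\varepsilon^d\Bigl(\frac{2n}{1-\nu}\Bigr)^T.$$

Taking logarithms proves the bound.

**Reduction for the upper bounds.** The components can be initialized and taught separately, so their costs add. Fix $C$, put $m=\dim U_C$, and choose $o\in C$ with $g_o=g_C$.

There is a basis of $U_C$, consisting of examples, that contains $o$ and has a connected graph. Indeed, suppose a connected independent set containing $o$ does not yet span $U_C$. Since $C$ is connected, some example outside its span is nonorthogonal to an example inside that span. It is then nonorthogonal to a member of the set, and can be added. Let $G$ be the Gram matrix of such a basis.

**Part (ii).** If $g_C\le2^{-21}m^{-8}$, Lemmas 11 and 13 give cost at most $1/g_C+2^{19}m^8$.

Otherwise, $g_{\min}\ge2^{-21}m^{-8}/\chi$. Starting from a large multiple of $2p$ as in Appendix A.4, Lemma 5 gives cost at most

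$$\frac{4\chi m}{g_{\min}\delta^4\log2}\le\frac{2^{28}\chi^2m^9}{(1-\nu)^4}.$$

Summing over the components, whose dimensions add to $d$, proves both claims.

**Part (iii).** Suppose $G\ge0$ entrywise. With $\mathbf 1_o$ the unit vector at $o$, set

$$p=(\lambda I-G)^{-1}\mathbf 1_o=\sum_{k\ge0}\lambda^{-k-1}G^k\mathbf 1_o.$$

Connectivity gives $p>0$. We have $(Gp)_i=\lambda p_i$ for $i\ne o$, and $g_Cp_o\le(Gp)_o\le\lambda p_o$.

On the box $\delta p\le w\le p$, nonnegativity gives $\delta Gp\le Gw\le Gp\le(1-\delta)p$. Hence (10) holds with $\theta_o=\delta g_C$ and $\theta_i=\delta/2$ for $i\ne o$. The cost is at most $(1/g_C+2(m-1))/\delta$, and summing over components proves the first claim.

If $G_{\min}>0$, apply the same construction to the basis of Appendix A.4 together with $o$. Lemma 11 does not require linear independence, and now $m\le d+1$. We have $p_i\ge(Gp)_i\ge G_{\min}\|p\|_1$.

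Take $s=4M/\min_ip_i$, and initialize at $s$ times the center of the box. The scaled box has half-widths at least $M$, so by (8) it contains a coefficient vector of the error for every admissible target. Once $0\le w\le\rho sp$, equation (9) gives $\|e\|_n\le4\rho n\kappa/G_{\min}$. Lemma 11 now gives (6). ∎

### A.7 Proof of Corollary 9

For the first-order learner, $\tau=n\beta/(\nu k_{\max})$. For the preconditioned learner, $G=\nu I$ and $\tau=n/\nu$. Since $g_{\max}\le\nu$, Theorem 8(i) and (ii) give the limit. It is below one because $H$ has at least two positive eigenvalues, so $\beta<\operatorname{tr}H\le k_{\max}$.

For a nonnegative kernel and $\nu\le1/2$, parts (iii) and (i) give

$$\Gamma_F^*\le\frac{4n}\nu\Bigl(\frac\beta{k_{\max}}+2\nu\Bigr),\qquad \Gamma_A^*\ge\frac n{2\nu}.$$

Dividing proves the second claim. ∎

### A.8 Proof of Proposition 10

Use all $n$ examples, so that a batch applies (3) to $B$ coordinates at once. By the Perron–Frobenius theorem, $Gp=\nu p$ for some $p>0$. Put $z_i=w_i/p_i$. Showing $i$ subtracts from $z_i$ an amount between $\nu\min_jz_j$ and $\nu\max_jz_j$.

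Suppose $z_i=1-\nu u_i$ with $u_i\in[0,3]$. Let $m_i$ be either $\max\{0,\lceil2-u_i\rceil\}$ or that number plus one. In both cases, $m_i\le3$ and $u_i+m_i\in[2,4]$.

The sum $\sum_im_i$ can take $n+1$ consecutive nonnegative values. Since $n\ge3B$, we can make it equal to $BL$ for an integer $L$ with $3\le L\le3n/B$. List the $m_i$ copies of each index consecutively, and deal the list cyclically into $L$ batches. Each batch has $B$ distinct examples. This is the scheduling device in Appendix A.6 of Anonymous (2027).

By induction over these batches, all $z_i$ remain in $[1-4\nu,1]$, and each presentation subtracts between $\nu(1-4\nu)$ and $\nu$. Afterwards, each $u_i$ lies in $[2-12\nu,4]\subseteq[3/2,4]$. Since $(1-\frac32\nu)(1-3\nu)\le1-4\nu$, the vector $z$ has moved from the box $[1-3\nu,1]^n$ into its multiple by $1-\frac32\nu$.

Initialize at a large multiple of the center of this box, and iterate. This gives

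$$\Gamma^*\le\frac{3n/B}{3\nu/2}=\frac{2n}{\nu B}.$$

For the preconditioned learner on a complete pool, a batch has the same effect as its $B$ examples shown in turn. Theorem 8(i) therefore gives $\Gamma^*\ge(n/\nu-n)/B$. ∎
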